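# A short proof of the envelope and Euler equations in non-concave stochastic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Rincón-Zapatero (2019) that, in a non-concave stochastic dynamic program with smooth returns and interior solutions, the expected value function is differentiable along optimal paths and the envelope and Euler equations hold. One chain of inequalities gives all three conclusions, and also shows that the value function itself is differentiable in mean. We use the original hypotheses and a domination condition, which weakens a bound that the original proof uses but does not list. Two examples show that the printed statement needs correcting: domination cannot be omitted, and "continuously differentiable" must read "differentiable".

**Keywords:** Dynamic programming, Euler equation, envelope theorem, non-concavity

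## 1 Introduction

In a concave dynamic program with interior solutions, the Euler equation follows from the envelope theorem of Mirman and Zilcha (1975) and Benveniste and Scheinkman (1979). Without concavity the value function $v$ may have kinks, but Dechert and Nishimura (1983) showed, for a deterministic growth model, that optimal paths avoid them. Clausen and Strub (2016, 2020) base a general method on their Differentiable Sandwich Lemma: a function squeezed between two differentiable functions that touch at a point is differentiable there. Mordukhovich and Sagara (2019) and Hosoya (2025) work instead with generalized gradients, under Lipschitz and regularity hypotheses.

For Markov shocks, Rincón-Zapatero (2019, Theorem 3.1) obtains the differentiability of the expected value function $Mv$ along optimal paths. His proof builds a lower support for $v$, shows that it can be integrated, and differentiates the integral. It then builds an upper support for $Mv$ and identifies the two gradients through upper and lower limits. The shortest earlier route we know is that proof with its last step replaced by the sandwich lemma.

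The proof given here constructs no support functions and needs no sandwich lemma. When tomorrow's state is moved, the change in value minus the change in return is nonnegative for every shock. Its $L^1$ norm is therefore its mean, and optimality today bounds that mean. This single estimate gives the Euler equation first, and then differentiability. Table 1 compares the two routes.

| | sandwich proof | this note |
|---|---|---|
| auxiliary functions | a lower support, its integral, an upper support | none |
| tools | differentiation under the integral, sandwich lemma | dominated convergence, a first-order condition |
| shown to be differentiable | $Mv$ | $v$ in mean, hence $Mv$ |

Table 1: Two routes to the envelope and Euler equations.

The ingredients are not new. Holding tomorrow's action fixed is the device of Mirman–Zilcha and Benveniste–Scheinkman. Our two Bellman inequalities also underlie the sandwich proofs, and the sandwich lemma itself comes from a first-order condition for a nonnegative gap. Varying one state to obtain the Euler equation is classical (Stokey and Lucas with Prescott, 1989), and controlling an $L^1$ norm by a sign and a mean is familiar from Scheffé (1947). Our contribution is to combine them in one step.

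The theorem of 2019 is false as printed, so our statement differs from it in two respects. We list a domination condition, weaker than the bound on which the original proof relies. We also conclude "differentiable", which is what that proof shows, in place of "continuously differentiable". Every other assertion is proved in full.

Section 2 gives the model and the hypotheses. Section 3 contains the proof, the deterministic case, and the examples that force the two corrections. Section 4 concludes.

## 2 Dynamic programming

We keep the model $(X,Z,\Gamma,Q,F,\beta)$ of Rincón-Zapatero (2019).

1. States are pairs $(x,z)\in X\times Z$, where $X\subset\mathbb R^l$ and $Z\subset\mathbb R^m$ are nonempty Borel sets.
2. At $(x,z)$ the agent picks the next endogenous state $y\in\Gamma(x,z)\subset X$. We write $\Omega=\{(x,y,z):y\in\Gamma(x,z)\}$ and $\Omega_z=\{(x,y):(x,y,z)\in\Omega\}$.
3. The next shock $z'$ has law $Q(\cdot|z)$.
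4. The return is $F:\Omega\to\mathbb R$. Its gradients in the first and second arguments are $D_xF$ and $D_yF$.
5. Returns are discounted by $\beta\in(0,1)$.

The value function $v$ is the supremum of expected discounted returns over feasible plans. With $Mv(y,z)=\int_Z v(y,z')\,Q(dz'|z)$, the Bellman equation is

$$v(x,z)=\sup_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta Mv(y,z)\}.\tag{2.1}$$

Let $G(x,z)$ be the set of maximizers. A selection $g$ from $G$ generates from $(x_0,z_0)$ the plan $\pi_t=g(\pi_{t-1},z_t)$, $t\ge0$, where $\pi_{-1}=x_0$. We suppress the dependence of $\pi_t$ on $(z_0,\dots,z_t)$. A state $(x,z)$ is *interior* if $x\in\operatorname{int}X$, and an action $y$ is *interior* at $(x,z)$ if $y\in\operatorname{int}\Gamma(x,z)$.

The original hypotheses are the following.

**B1.** $Z$ is compact, and $\Gamma$ is continuous with nonempty compact values.

**B2.** On $\operatorname{int}X\times Z$, $G$ has a measurable selection $g$, bounded in $z$ for each $x$. The plans it generates are optimal and use only interior states and interior actions.

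**B3.** $F$ is continuous, and $F(\cdot,\cdot,z)$ is $C^1$ on $\operatorname{int}\Omega_z$ for each $z$.

**B4.** $v$ solves (2.1) and is continuous on $\operatorname{int}X\times Z$.

**B5.** Each $x\in\operatorname{int}X$ has a neighborhood $N_x$ such that, for every $z$, an action interior at $(x,z)$ is feasible at $(x',z)$ for all $x'\in N_x$.

In B5 the neighborhood depends on $x$ alone, as the original notation indicates and the first step of the original proof requires. Thus $N_x\times\operatorname{int}\Gamma(x,z)\subset\Omega_z$, so B3 applies at $(x,g(x,z))$ whenever $(x,z)$ is interior.

The domination condition is the following.

**D.** For each interior state $(x,z)$, with $a=g(x,z)$, there are $\delta>0$ and a $Q(\cdot|z)$-integrable function $k$ such that

$$|F(a+h,g(a,z'),z')-F(a,g(a,z'),z')|\le k(z')\|h\|\qquad\text{for all }\|h\|<\delta,\ z'\in Z.$$

Just before its equation (3.5), the original proof asserts that $D_xF(y,g(a,z'),z')$ is bounded for $y$ near $a$ and $z'\in Z$. By the mean value theorem, that bound gives D with constant $k$. The bound holds if $D_xF$ extends continuously to $\Omega$, since by B1 the part of $\Omega$ above a compact set of states is compact. It does not follow from B1–B5, because B3 controls the derivative only one shock at a time; see Example 3.3.

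## 3 Differentiability of the value function and Euler equation

Parts (a) and (b) below are the two equations of the original theorem, with the Euler equation starting one period earlier. Part (c) is an additional conclusion, from which (a) follows.

**Theorem 3.1.** *Assume B1–B5 and D, and let $\pi$ be the plan generated by $g$ from an interior state $(x_0,z_0)$. With probability one, for every $t\ge0$, the function $Mv(\cdot,z_t)$ is differentiable at $\pi_t$ and the following hold:*

*(a) the envelope equation*

$$D_xMv(\pi_t,z_t)=\int_Z D_xF(\pi_t,\pi_{t+1},z_{t+1})\,Q(dz_{t+1}|z_t);$$

*(b) the Euler equation*

$$D_yF(\pi_{t-1},\pi_t,z_t)+\beta\int_Z D_xF(\pi_t,\pi_{t+1},z_{t+1})\,Q(dz_{t+1}|z_t)=0;$$

*(c) differentiability of $v$ in mean: as $h\to0$,*

$$\int_Z\big|v(\pi_t+h,z_{t+1})-v(\pi_t,z_{t+1})-D_xF(\pi_t,\pi_{t+1},z_{t+1})\cdot h\big|\,Q(dz_{t+1}|z_t)=o(\|h\|).$$

*Proof.* Fix the state $(x,z)=(\pi_{t-1},z_t)$, which is interior by B2. Let $\mathbf E$ denote integration in $z'$ against $Q(\cdot|z)$. Put $a=g(x,z)$, $b=g(a,z')$, $p=D_xF(a,b,z')$ and, for small $h$,

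$$\Delta v=v(a+h,z')-v(a,z'),\qquad \Delta F=F(a+h,b,z')-F(a,b,z').$$

These are integrable: $\Delta v$ is continuous on the compact set $Z$, while $\Delta F$ and its gradient $p$ at $h=0$ are measurable, with $|\Delta F|\le k\|h\|$ and $\|p\|\le k$ by D. The quotient $|\Delta F-p\cdot h|/\|h\|$ is at most $2k$ and tends to zero for each $z'$. By dominated convergence,

$$\mathbf E|\Delta F-p\cdot h|=o(\|h\|).\tag{3.1}$$

The action $b$ is optimal at $(a,z')$ and, by B5, feasible at $(a+h,z')$ for every $z'$. At $(x,z)$, the action $a$ is optimal and, by B2, $a+h$ is feasible. The Bellman equation therefore gives

$$\Delta v\ge\Delta F\qquad\text{and}\qquad\beta\,\mathbf E\Delta v\le F(x,a,z)-F(x,a+h,z).$$

Hence, with $e=D_yF(x,a,z)+\beta\,\mathbf Ep$,

$$0\le\beta\,\mathbf E|\Delta v-\Delta F|=\beta\,\mathbf E\Delta v-\beta\,\mathbf E\Delta F\le-e\cdot h+o(\|h\|).\tag{3.2}$$

Taking $h=\lambda e$ with $\lambda\downarrow0$ forces $e=0$, which is (b). Then (3.1) and (3.2) give $\mathbf E|\Delta v-p\cdot h|=o(\|h\|)$, which is (c). In particular,

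$$Mv(a+h,z)-Mv(a,z)=\mathbf E\Delta v=\mathbf Ep\cdot h+o(\|h\|),$$

which is the differentiability of $Mv(\cdot,z)$ at $a$ together with (a). □

The proof does not use the continuity of $\Gamma$, the compactness of its values, the boundedness of $g$, or the continuity of the derivatives of $F$. The compactness of $Z$ and the continuity of $v$ serve only to make $v(y,\cdot)$ integrable.

### 3.1 Deterministic problems

With finitely many shocks, domination is automatic and B3 can be relaxed as follows.

**B3′.** $F$ is continuous, and $F(\cdot,\cdot,z)$ is differentiable on $\operatorname{int}\Omega_z$ for each $z$.

**Theorem 3.2.** *Let $Z$ be finite and assume B1, B2, B3′, B4 and B5. Then the conclusions of Theorem 3.1 hold. Moreover, with probability one, for every $t\ge0$, the function $v(\cdot,z_{t+1})$ is differentiable at $\pi_t$ with gradient $D_xF(\pi_t,\pi_{t+1},z_{t+1})$.*

*Proof.* Differentiability at finitely many points gives D with $k=\|p\|+1$, so the proof above applies. The integral in (c) is a finite sum of nonnegative terms, so the integrand is $o(\|h\|)$ at each shock of positive probability. □

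When $Z$ is a single point, this is the deterministic result of Rincón-Zapatero (2019, Theorem 3.2).

### 3.2 Two examples

The examples justify the two changes to the printed statement and play no part in the proofs above. In both, $X$ and $Z$ are compact and $\Gamma\equiv X$, so B1 and B5 hold. To check B2 and B4 we use the standard verification theorem (Stokey and Lucas with Prescott, 1989, Theorem 9.2). It implies that, when $F$ is bounded, a bounded measurable solution of (2.1) with a measurable maximizing selection is the value function, and that the selection generates optimal plans.

**Example 3.3** (B1–B5 alone give neither differentiability nor the Euler equation). Let $X=[-1,1]$, and let the shocks be independent and uniform on $Z=[0,1]$. Put

$$F(x,y,z)=f(x,z)+\frac{\beta y}{4},\qquad f(x,z)=-\frac{x^2z}{x^2+z^4},\qquad f(0,0)=0.$$

Since $|f|\le z$, the function $f$ is continuous. It is smooth in $x$ for each $z$, including $z=0$, where it vanishes. So B3 holds.

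We have $Mf(0,z)=0$. For $0<|y|\le1$, the substitution $u=(z')^2$ gives

$$Mf(y,z)=-\frac12\int_0^1\frac{y^2}{y^2+u^2}\,du=-\frac{|y|}{2}\arctan\frac1{|y|}<-\frac{|y|}{4},$$

because $\arctan1>1/2$. Thus $y/4+Mf(y,z)$ has maximum zero, attained only at $y=0$. It follows that $v=f$ and $g\equiv0$, so B2 and B4 hold.

However, $Mv(\cdot,z_0)$ has a kink at $\pi_0=0$. Also $D_xF(0,0,z')=0$ for every $z'$, so the Euler equation would read $\beta/4=0$ at every date.

**Example 3.4** (B1–B5 and D do not give continuous differentiability). Let $Z$ be a single point and $X=[-1,1]\times[0,2]$. Write $x=(s,u)$ and $y=(s',u')$. Let $w(s)=s^2\sin^2(1/s)$, with $w(0)=0$, and put

$$F(x,y)=\frac{2|s|u'}{s^2+(u')^2}\,w(s)-(s')^2,$$

where the first term is zero when $s=0$. The fraction lies in $[0,1]$, so $F$ is continuous. Since $|s|w(s)$ is $C^1$, $F$ is $C^1$ where $u'>0$. Thus B3 holds.

For $s\neq0$ the fraction equals one at $u'=|s|$. Also $\beta w(s')-(s')^2\le0$, with equality at $s'=0$. Hence $v(s,u)=w(s)$ solves (2.1), with maximizer $g(s,u)=(0,|s|)$ for $s\ne0$ and $g(0,u)=(0,1)$. These actions are interior at interior states, so B2 and B4 hold. Condition D holds because $Z$ is finite.

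Here $Mv=v$ is differentiable throughout $\operatorname{int}X$. But the first coordinate of $\pi_0$ is zero, and

$$w'(s)=2s\sin^2(1/s)-\sin(2/s)$$

has no limit as $s\to0$. So the gradient of $Mv$ is discontinuous at $\pi_0$.

Under B1–B5 and D, continuity does hold along optimal choices. By (a) and (b),

$$D_xMv(g(x,z),z)=-\beta^{-1}D_yF(x,g(x,z),z)$$

at every interior state. By B3, these gradients converge whenever $x_n\to x$ and $g(x_n,z)\to g(x,z)$.

## 4 Conclusions

Under B1–B5 and domination, the Euler equation, the envelope equation and the differentiability of the expected value function all follow from the estimate (3.2). The same estimate gives differentiability of the value function in mean, and ordinary differentiability along optimal paths when there are finitely many shocks. Domination cannot be dropped, and the gradient need not be continuous in a neighborhood of an optimal choice, or even at that choice.
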